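# Model averaging with unknown covariance matrix: sharp lower bounds on the degree of the weight choice criterion

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We study all criteria that are quadratic forms in the response and polynomials in the weights, under the conditions of Zhao, Zhang and Gao (2016), which do not bound the signal.
- No such criterion of degree two is asymptotically optimal throughout these conditions.
- Their cubic criterion allows model dimension $n^{2/3+o(1)}$, and no cubic criterion in the class allows a larger exponent.
- Degree four allows dimension $o(n)$.

**Abstract.** Model averaging with averaging covariance matrix replaces the usual quadratic weight choice criterion by a cubic one. It is known to be asymptotically optimal for models of dimension $O(n^{1/2})$, with no bound on the mean vector. We determine how far this result can be improved among criteria that are quadratic forms in the response and polynomials in the weights, with arbitrary design-dependent coefficients. We keep the original moment, risk and leverage conditions and require every minimizer to be asymptotically optimal. The supremum of the exponents $\alpha$ for which dimension $O(n^\alpha)$ can be allowed is then $0$ for degree two, $2/3$ for degree three, and $1$ for higher degrees. The lower bounds use standard normal errors, nearly collinear non-nested models and unrestricted signal strength.

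*JEL classification:* C2, C13

*Keywords:* Asymptotic optimality; Heteroscedasticity; Lower bound; Model averaging

## 1. Introduction

Weights for averaging least squares estimators are usually found by quadratic programming. Examples include Mallows model averaging (Hansen, 2007), jackknife model averaging (Hansen and Racine, 2012), the heteroskedasticity-robust $C_p$ criterion HRCp (Liu and Okui, 2013), and the criterion of Anatolyev (2021). Zhao et al. (2016) instead estimate the error covariance matrix from the residuals of the average being evaluated. Their method, model averaging with averaging covariance matrix (MAACM), has a cubic criterion. They prove that it is asymptotically optimal when the largest model has dimension $\tilde p=O(n^{1/2})$.

Their theorem does not bound the mean vector $\mu$. By contrast, Wan et al. (2010) and Liu and Okui (2013) justify feasible quadratic criteria under $\|\mu\|^2=O(n)$. So do Ando and Li (2014), who reach dimension $n^{3/4}$. Zhang (2021) and Peng (2025, 2026) obtain weaker conditions or minimax rates for the Mallows criterion, with the error variance known or accurately estimated. These results leave two questions open. Could some other quadratic criterion do what MAACM does? Could a better cubic criterion handle larger models?

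This article answers both questions for criteria that are quadratic forms in the response. Under the other conditions of Zhao et al. (2016), the answers are as follows.

| Degree in the weights | Some criterion is optimal for | Every criterion can fail for |
|---|---|---|
| 2 | $\tilde p\le n^{o(1)}$ | $\tilde p=O(n^\alpha)$, any $\alpha>0$ |
| 3 | $\tilde p\le n^{2/3+o(1)}$ (MAACM) | $\tilde p=O(n^\alpha)$, any $\alpha>2/3$ |
| 4 | $\tilde p=o(n)$ | |

The last column is our main contribution. It does not assume that the criterion estimates the risk or contains a residual sum of squares. We construct designs on which, in a limit, every successful criterion must be a weighted sum of squares of the *averaged* residuals. On these designs the basic idea of MAACM is therefore forced.

The closest negative result we know is that of Bellec et al. (2024), who show that generalized cross-validation is inconsistent for finite ensembles. It concerns one criterion rather than a class. Our method is in the spirit of Osband's principle, which derives the form of a loss function from its first-order conditions (Osband, 1985; Fissler and Ziegel, 2016). Dimitriadis et al. (2022) use that principle to limit the efficiency of M-estimators.

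Section 2 defines the criteria and states the theorems. Section 3 constructs the examples. Proofs are in the Appendix.

## 2. Weight choice criteria and their asymptotic optimality

Let $y=\mu+\epsilon\in\mathbb R^n$, where $\mu=X\beta$ and $X$ is nonrandom. The errors are independent, with mean zero and unknown covariance matrix $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$. All of these may change with $n$, which tends to infinity through any set of integers.

There are $S_n$ candidate models. Model $s$ has hat matrix $P_{(s)}$ of rank $p_s\ge1$, and $\tilde p=\max_sp_s$. For $w$ in the unit simplex $\mathcal W$, with vertices $w_s^o$, put
$$P(w)=\sum_sw_sP_{(s)},\qquad \hat\mu(w)=P(w)y,\qquad \hat\epsilon(w)=y-\hat\mu(w).$$
Let $L_n(w)=\|\hat\mu(w)-\mu\|^2$, $R_n(w)=EL_n(w)$ and $\xi_n=\min_{\mathcal W}R_n$. Write $Q(w)$ for the diagonal part of $P(w)$. Zhao et al. (2016) use three conditions.

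**Condition (C.1).** For some integer $G\ge1$ and positive constants $\kappa,\bar\sigma^2$, we have $\max_iE\epsilon_i^{4G}\le\kappa$, $\min_i\sigma_i^2\ge\bar\sigma^2$, and
$$S_n\xi_n^{-2G}\sum_sR_n(w_s^o)^G\to0.\tag{1}$$

**Condition (C.2).** For a constant $c$, all diagonal entries of $P_{(s)}$ are at most $cp_s/n$, for every $s$.

**Condition (C.3).** $\tilde p^2/n=O(1)$.

A *criterion of degree $d$* assigns to each list of candidate regressor matrices a function
$$\Gamma_n(w;y)=y^{\mathrm T}A(w)y,$$
where the entries of $A(w)$ are polynomials of total degree at most $d$ in $w$. Their coefficients may depend on the regressors in any way. The loss ratio of the criterion is
$$\Lambda_n=\max\Big\{L_n(\hat w):\hat w\in\operatorname*{argmin}_{w\in\mathcal W}\Gamma_n(w;y)\Big\}\Big/\min_{\mathcal W}L_n .$$
We call the criterion *asymptotically optimal* if $\Lambda_n\to1$ in probability. Taking the worst minimizer prevents a tie-breaking rule from doing the criterion's work.

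The jackknife and cross-validation with fixed folds have degree two. So do the Mallows and HRCp criteria with residuals from a prespecified model. The criterion
$$C_{n,a}(w)=\hat\epsilon(w)^{\mathrm T}\{I+2Q(w)+aQ(w)^2\}\hat\epsilon(w)\tag{2}$$
has degree four. For $a=0$ it has degree three and is MAACM.

**Theorem 1.** *Let $0<\alpha<1$ and $0<\nu<\alpha/2$. For every criterion of degree two, there is a sequence of problems with standard normal errors that satisfies (C.1), (C.2) and $\tilde p=O(n^\alpha)$, and along which*
$$\Pr(\Lambda_n>n^\nu)\ge1/4 .$$

Taking $\alpha=1/2$ shows that no criterion of degree two satisfies the theorem of Zhao et al. (2016). The bound $\alpha/2$ is also sharp. Under (C.1), the unpenalized criterion $\|\hat\epsilon(w)\|^2$ has $\Lambda_n=O_p(\tilde p^{1/2})$, as shown in A.5. Thus no criterion of degree two has a better worst-case exponent than using no penalty at all.

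**Theorem 2.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $2/3<\alpha<1$. For every criterion of degree three, there is a sequence of problems with standard normal errors that satisfies (C.1), (C.2) and $\tilde p=O(n^\alpha)$, and along which*
$$\Pr(\Lambda_n>1+\varepsilon)\ge1/4 .$$

The next theorem shows that these restrictions on $\alpha$ cannot be relaxed.

**Theorem 3.** *Assume (C.1) and (C.2).*

*(i) There is a criterion of degree two that is asymptotically optimal whenever $\tilde p\le n^{o(1)}$.*

*(ii) MAACM is asymptotically optimal whenever $\tilde p\le n^{2/3+o(1)}$.*

*(iii) $C_{n,4}$ is asymptotically optimal whenever $\tilde p=o(n)$.*

The proof of Theorem 3 refines the decomposition of Zhao et al. (2016). The multiplier $1+2h+4h^2$ in (iii) is the second-order expansion of the multiplier $(1-2h)^{-1}$ of Rice (1984).

The lower bounds are worst-case statements. The examples use a large fixed $G$, and our compactness argument gives no bound on their signal strength. Unbounded signals are unavoidable in Theorem 1 when $\alpha\le1/2$, because HRCp is asymptotically optimal under (C.1)–(C.3) if $\|\mu\|^2=O(n)$; see A.5. The theorems do not cover procedures that minimize several criteria in succession, or criteria that are not polynomial in $w$, such as that of Xie (2015).

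## 3. The examples

Let $N$ be a power of two and $n=6N+42$. Take an orthonormal basis of $\mathbb R^n$ whose entries are at most $\sqrt{2/n}$ in absolute value, such as the discrete cosine basis. Use it to identify $\mathbb R^n$ with $\mathbb R^{6\times N}\oplus\mathbb R^{6\times7}$. Matrices in these spaces are treated as Euclidean vectors. For $\delta>0$, write
$$y=(z,\tau/\delta).$$
The columns of $\tau$ are $\tau_1,\dots,\tau_7$, and the coordinate vectors of $\mathbb R^6$ are $\iota_1,\dots,\iota_6$.

Split the columns of $z$ into consecutive blocks $0,1,\dots,J$. Block $0$ has at least $J$ columns, and each other block has $h$ columns. Each candidate $s$ has a group $b(s)\in\{1,\dots,7\}$, a unit vector $\phi_s\in\mathbb R^N$ and a projection $\Pi_s$.

- The *reference model* $s=0$ is in group 7. Here $\phi_0$ is the first coordinate vector and $\Pi_0=0$.
- The *large models* $s=1,\dots,J$ form group 6. Here $\phi_s$ is the $s$th coordinate vector. The projection $\Pi_s$ keeps block $s$ of $z$ and has rank $p=6h$.
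- The *probe models* form groups $1,\dots,5$, with $N$ models each and $\Pi_s=0$. In groups 1–3, $\phi_s$ runs through the standard basis. In groups 4–5, it runs through a Hadamard basis, with entries $\pm N^{-1/2}$.

Put $F_s\tau=\tau_{b(s)}\phi_s^{\mathrm T}$, so that $\Pi_sF_s=0$. The column space of model $s$ is
$$\{(\Pi_sz'+\delta F_s\tau',\ \tau'):z'\in\mathbb R^{6\times N},\ \tau'\in\mathbb R^{6\times7}\}.$$
Then $S_n\le n$ and $\tilde p=p+42$. The candidates together span $\mathbb R^n$, so any $\mu$ is allowed. For $\delta\le1/(2\sqrt n)$, each model has an orthonormal basis with entries at most $2/\sqrt n$ in absolute value. Hence (C.2) holds with $c=4$.

Let $\Pi(w)=\sum_sw_s\Pi_s$, $F(w)=\sum_sw_sF_s$, and
$$r(w)=r(w;z,\tau)=z-\Pi(w)z-F(w)\tau .$$
The vector $y-(r(w_s^o),0)$ lies in model $s$, and $\Pi_sr(w_s^o)=0$. Therefore
$$\|\hat\epsilon(w)-(r(w),0)\|\le\delta\max_s\|r(w_s^o)\|.\tag{3}$$

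Write $t=(w_1,\dots,w_J)$, and let $v$ collect the probe weights. These are free coordinates on the affine hull of $\mathcal W$, and all derivatives in $w$ are taken within that hull.

Take $\epsilon=(e,e')\sim N(0,I_n)$ and $\mu=(\theta,\tau/\delta)$. By (3), as $\delta\to0$ the loss and risk converge uniformly on $\mathcal W$ to
$$L(w)=\|r(w;\theta,\tau)-\Pi(w)e\|^2+\|e'\|^2,\qquad R(w)=\|r(w;\theta,\tau)\|^2+p\|t\|^2+42 .$$

**Lemma 1.** *Fix $n$, the blocks, $K>1$ and a criterion of degree $d\in\{2,3\}$. There is a function $\Gamma(w;z,\tau)$, a quadratic form in $(z,\tau)$ and a nonconstant polynomial of degree at most $d$ in $w$, with the following properties.*

*(a) Along a sequence $\delta\to0$, for every $(\theta,\tau)$,*
$$\liminf\Pr(\Lambda_n>K)\ge\Pr\{\text{every minimizer of }\Gamma(\cdot\,;\theta+e,\tau)\text{ has }L>K\min L\}.$$

*(b) Suppose the following property fails:*

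> **(F)** *For every $(z,\tau)$, some minimizer $\hat w$ of $\Gamma(\cdot\,;z,\tau)$ over $\mathcal W$ has $\|r(\hat w)\|^2\le K\min_{\mathcal W}\|r\|^2$.*

*Then, for any $G$, some $\mu$ and $\delta\le1/(2\sqrt n)$ give $\Pr(\Lambda_n>K)\ge1/4$ and make the left side of (1) at most $1/n$.*

Property (F) says that the criterion fits almost noiseless data well. It determines the form of the criterion.

**Proposition 1.** *Under (F),*
$$\Gamma(w;z,\tau)=g(z,\tau)+r(w)^{\mathrm T}B(w)r(w),$$
*where $g$ does not depend on $w$ and $B(w)$ is a nonzero symmetric matrix polynomial of degree at most $d-2$.*

For $d=2$, the matrix $B$ is constant and cannot penalize model size. For $d=3$, it can. However, a penalty with the right slope then gives the criterion the wrong curvature in the direction that averages all the large models.

## Appendix. Proofs

The letter $C$ denotes constants. They are absolute in A.4, and may depend on those in (C.1) and (C.2) in A.5. For linear operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

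We use Theorem 2 of Whittle (1960). If the $\epsilon_i$ are independent and centered, with $E\epsilon_i^{4G}\le\kappa$, then $Z=\ell^{\mathrm T}\epsilon+\epsilon^{\mathrm T}A\epsilon$ satisfies
$$E|Z-EZ|^{2G}\le C_{G,\kappa}(\|\ell\|^2+\|A\|_F^2)^G.\tag{A.1}$$

### A.1. Proof of Lemma 1

For each $\delta$, express $\Gamma_n$ in terms of $(z,\tau)$ and subtract its value at $w_0^o$. If the result is identically zero, every weight is a minimizer. In that case replace it by any nonzero function of the same type, which can only decrease $\Lambda_n$.

These functions lie in one finite-dimensional space. Rescale them to unit norm, and let $\Gamma$ be a limit along a sequence $\delta\to0$.

The data are $(\theta+e,\tau+\delta e')$. For each realization of the errors, the rescaled criterion converges uniformly on $\mathcal W$ to $\Gamma(\cdot\,;\theta+e,\tau)$. Every limit point of its minimizers thus minimizes this function. Fatou's lemma gives (a).

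For (b), note that the set of data at which (F) fails is open. Call $w$ an *exact fit* if $r(w)=0$. The data having an exact fit in $\mathcal W$ form a null set. Indeed, when $I-\Pi(w)$ is invertible they satisfy
$$z=\{I-\Pi(w)\}^{-1}F(w)\tau,\tag{A.2}$$
which has $5N+J+42<n$ parameters. The remaining weights are $J$ vertices, each giving a proper subspace.

So (F) fails at some $(z,\tau)$ with $\min\|r\|>0$. Take $\mu=\lambda(z,\tau/\delta)$ and let $\lambda\to\infty$. By homogeneity, the probability on the right of (a) tends to one. Also, $\min R$ and $\max R$ both have order $\lambda^2$. Choose $\lambda$ large and then $\delta$ small. ∎

### A.2. Proof of Proposition 1

Put $V_b=\sum_{b(s)=b}w_s\phi_s$, so that $F(w)\tau=\sum_b\tau_bV_b^{\mathrm T}$. The entries of $V_1,\dots,V_5$ are linear coordinates for $v$.

*Step 1: exact fits are stationary.* Given $(w,\tau)$, define $z$ by (A.2). The affine map $w'\mapsto r(w';z,\tau)$ is injective when $w=w_0^o$, $\tau_7=0$ and $\tau_1,\dots,\tau_6$ are linearly independent. It remains injective for nearby $(w,\tau)$.

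Hence, for an open set of pairs $(w,\tau)$ with $w$ interior to $\mathcal W$, the weight $w$ is the only exact fit. By (F) it is a minimizer, so $\nabla_w\Gamma=0$. After substituting (A.2), this is a rational identity in $(w,\tau)$. It therefore holds at every exact fit in the affine hull for which $I-\Pi(w)$ is invertible.

*Step 2: the value at an exact fit is a polynomial.* Restrict $z$ and $\tau$ to two rows, setting the other four to zero. Fix $t=0$ and $V_3=V_4=V_5=0$. Then $r=0$ is a square linear system for $(V_1,V_2)$. Its determinant $D(\tau_1,\tau_2,\tau_7)$ is a homogeneous polynomial, equal to $\pm\det(\tau_1,\tau_2)^N$ when $\tau_7=0$. Using groups 3 and 4 instead gives a determinant $D'(\tau_3,\tau_4,\tau_7)$.

A nonconstant common factor of $D$ and $D'$ would be a homogeneous polynomial in $\tau_7$ alone. It would force $D=0$ at $\tau_7=0$. So $D$ and $D'$ are coprime.

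When $DD'\ne0$, the exact fits form an affine space containing both solutions. The matrix $I-\Pi(w)$ is invertible on a dense subset of this space, since it is invertible at $t=0$. By Step 1, $\Gamma$ has a constant value $g(z,\tau)$ on the space.

By Cramer's rule, $g$ is a rational function whose denominator divides both a power of $D$ and a power of $D'$. Thus $g$ is a polynomial. Exact fits are invariant under scaling of the data, so $g$ is a quadratic form.

*Step 3: factorization.* Still on two rows, and for $I-\Pi(w)$ invertible, change variables from $(z,\tau)$ to $(r,\tau)$:
$$\Gamma-g=r^{\mathrm T}B(w)r+r^{\mathrm T}E(w)\tau+\tau^{\mathrm T}E'(w)\tau .$$
The left side vanishes at $r=0$ for generic $\tau$, so the last term is zero.

Differentiating in $w$ at an exact fit gives $\dot r^{\mathrm T}E(w)\tau=0$. When $D\ne0$, varying $(V_1,V_2)$ produces every two-row vector $\dot r$. Hence $E=0$.

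A quadratic form in six rows is a linear combination of its restrictions to single rows and pairs of rows. Each row of $r$ depends only on the same row of the data. So $\Gamma=g+r^{\mathrm T}B(w)r$ for all data, with $B$ rational in $w$.

*Step 4: the degree.* Setting $\tau=0$ shows that $\{I-\Pi(w)\}B(w)\{I-\Pi(w)\}$ has degree at most $d$. Since $\Pi(w)$ depends only on $t$,
$$B(w)=\sum_MB_M(t)M,$$
where $M$ runs over monomials of degree at most $d\le3$ in the entries of $V_1,\dots,V_5$. Each $M$ omits two probe groups $b\ne b'$.

Let $B^{aa'}$ be the $N\times N$ block of $B$ for rows $a,a'$. At $z=0$, the coefficient of $\tau_{ab}\tau_{a'b'}$ in $\Gamma-g$ is $2V_b^{\mathrm T}B^{aa'}(w)V_{b'}$. Within it, the coefficient of $MV_{bi}V_{b'i'}$ is $2\{B_M^{aa'}(t)\}_{ii'}$. Therefore $B_M(t)$ is a polynomial of degree at most $d-2-\deg M$, and it is zero if this number is negative.

The identity extends to all $w$ by continuity. Finally, $B\neq0$ because $\Gamma$ depends on $w$. ∎

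### A.3. Proof of Theorem 1

Take $J=1$, $h=\lceil n^\alpha\rceil$ and $K=n^\nu$. Fix $\gamma\in(\alpha/2,\alpha-\nu)$ and an integer $G>2/(2\gamma-\alpha)$. By Lemma 1(b), we need only treat sample sizes at which (F) holds. There $B$ is a nonzero constant matrix.

We first show that $B\Pi_1\ne0$. Otherwise
$$\Gamma-g=\{z-F(w)\tau\}^{\mathrm T}B\{z-F(w)\tau\},$$
and the set of minimizers is unchanged when we add $\lambda x$ to $z$, for $x\neq0$ in the range of $\Pi_1$. This addition changes $r(w)$ by $\lambda(1-w_1)x$. Letting $\lambda\to\infty$ in (F) shows that $w_1^o$ is a minimizer for all data.

The difference $\Gamma(w)-\Gamma(w_1^o)$ is then nonnegative and affine in $z$. Hence $B\{F(w)-F_1\}\tau=0$ for all $w$ and $\tau$. The vertices of group 1, with $\tau$ supported on its first column, now give $B=0$, a contradiction.

Next, apply (F) with $\tau=0$ and $z=x$ in the range of $\Pi_1$. Since $r(w)=(1-w_1)x$, we obtain $x^{\mathrm T}Bx\ge0$.

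Now take $\tau=0$ and $\theta$ supported on block $0$, with $\|\theta\|^2=n^\gamma$. Then $R(w)=n^\gamma+pw_1^2+42$. For small $\delta$, the left side of (1) is $O(n^{2-G(2\gamma-\alpha)})=o(1)$.

With $x=\Pi_1e$ and $x'=\theta+e-x$,
$$\Gamma-g=x'^{\mathrm T}Bx'+2(1-w_1)x^{\mathrm T}Bx'+(1-w_1)^2x^{\mathrm T}Bx .$$
Because $B\Pi_1\ne0$, the last two coefficients are almost surely not both zero. The vector $x$ is symmetrically distributed and independent of $x'$, so $x^{\mathrm T}Bx'\ge0$ with probability at least $1/2$. On that event, almost surely, every minimizer has $w_1=1$ and
$$\frac{L}{\min L}\ge\frac{\|\Pi_1e\|^2}{n^\gamma+\|e'\|^2}.$$
The right side exceeds $n^\nu$ with probability tending to one. Lemma 1(a), with $\delta$ small enough for each $n$, completes the proof. ∎

### A.4. Proof of Theorem 2

Let $K=1+\zeta^2$, where $\zeta>0$ is a small absolute constant. Under (F), Proposition 1 gives $B(w)=\sum_sw_sB_s$.

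**Lemma 2.** *Under (F), after multiplying $\Gamma$ by a positive constant, $\|B(w)-I\|\le C\zeta$ on $\mathcal W$.*

*Proof. Step 1: off-diagonal entries.* Fix $s\ne0$ and a point $w^*$ on the open edge from $w_0^o$ to $w_s^o$. Write $B=B(w^*)$. Let $\tau_1,\dots,\tau_6$ be orthonormal and $\tau_7=0$. The vectors $f_j=F_j\tau$, $j\ne0$, are then orthonormal.

Choose two probe groups $b,b'$ that do not contain $s$, and split their models into sets $\mathcal I$ and $\mathcal I'$. Let $x$ be a unit vector that is a nonnegative combination of the $f_j$, $j\in\mathcal I'$. Put
$$x_0=2\sum_{j\in\mathcal I}f_j-x,\qquad z=w_s^*f_s+\eta\{I-\Pi(w^*)\}^{-1}x_0 .$$
We let $\eta\downarrow0$ with $n$ fixed. Since $\Pi(w^*)f_s=0$,
$$r(w)=\eta x_0-T(w-w^*)+O(\eta\|w-w^*\|),\qquad T\Delta=\sum_{j\ne0}\Delta_jf_j+w_s^*\Pi(\Delta)f_s .$$

The last term of $T\Delta$ vanishes if $s$ is a large model. Otherwise its columns are multiples of $\tau_{b(s)}$. In both cases it is orthogonal to the $f_j$ in groups $6$, $b$ and $b'$. It follows that $T$ is injective on $\{\sum_j\Delta_j=0\}$: the equation $T\Delta=0$ first forces the large-model coordinates to vanish, and then all the others.

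Moving weight $2\eta$ from model $0$ to each $j\in\mathcal I$ gives residual $-\eta x+O(\eta^2)$. So the minimizers supplied by (F) satisfy $\hat w-w^*=O(\eta)$. Along a subsequence,
$$(\hat w-w^*)/\eta\to\Delta,\qquad r(\hat w)/\eta\to\hat r=x_0-T\Delta,\qquad \|\hat r\|^2\le1+\zeta^2 .$$
As $\Delta_j\ge0$ on $\mathcal I'$, we have $x^{\mathrm T}\hat r\le-1$. Hence $\|\hat r+x\|\le\zeta$, and $\Delta_j\ge2-\zeta>0$ on $\mathcal I$.

The derivative of $\Gamma$ at $\hat w$ in direction $w_j^o-w_0^o$ therefore vanishes for $j\in\mathcal I$. Dividing it by $\eta$ and passing to the limit gives $f_j^{\mathrm T}B\hat r=0$. Thus the projection of $Bx$ on the span of $\{f_j:j\in\mathcal I\}$ has norm at most $\zeta\|B\|$. Splitting a general vector into positive and negative parts shows that the $(\mathcal I,\mathcal I')$ block of $B$ has norm at most $2\zeta\|B\|$.

We now use the standard decoupling argument. Under a uniformly random split, two distinct indices are separated with probability $1/2$. Averaging over splits gives:

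> (∗) The off-diagonal part of $(f_j^{\mathrm T}Bf_{j'})$, indexed by groups $b$ and $b'$, has norm at most $4\zeta\|B\|$.

The diagonal entries are nonnegative. Indeed, at $\eta=0$ the weight $w^*$ is the only exact fit, and so is a minimizer. Moving a small weight from model $0$ to model $j$ shows that $f_j^{\mathrm T}Bf_j\ge0$.

*Step 2: each $B_s$ is nearly scalar.* At least two standard groups and one Hadamard group avoid $s$. We apply (∗) three times.

First take two standard groups, with $(\tau_b,\tau_{b'})=(\iota_a,\iota_{a'})$. Then $\|B^{aa'}\|\le4\zeta\|B\|$ for $a\ne a'$, and $B^{aa}$ is within $4\zeta\|B\|$ of its diagonal. Its diagonal entries in the Hadamard basis are therefore within $4\zeta\|B\|$ of $m_a=\operatorname{tr}(B^{aa})/N\ge0$.

Next take $b$ to be a Hadamard group, with $\tau_b=\iota_a$. This gives $\|B^{aa}-m_aI\|\le8\zeta\|B\|$.

Finally take two standard groups, with $\tau_b,\tau_{b'}=(\iota_a\pm\iota_{a'})/\sqrt2$. This gives $|m_a-m_{a'}|\le C\zeta\|B\|$.

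Let $w^*$ tend to either endpoint of its edge. For every $s$, including $0$, we obtain
$$\|B_s-c_sI\|\le C\zeta\|B_s\|,\qquad c_s=\operatorname{tr}(B_s)/(6N)\ge0 .$$
Some $B_s$ is nonzero, so we may rescale to make $\max_sc_s=1$. Then $\|B_s-c_sI\|\le C\zeta$ for all $s$.

*Step 3: the scalars agree.* Take $s\ne s'$, one of them equal to $0$. Let $z=f=\iota_1\phi_s^{\mathrm T}$ and $\tau_{b(s)}=\zeta\iota_1$. If $s$ is a probe, also put $\tau_6=2\zeta^{-2}\iota_2$. Set all other columns of $\tau$ to zero.

Then $r(w_s^o)=(1-\zeta)f$ and $r(w_{s'}^o)=f$. By (F), some minimizer has $\|r(\hat w)\|\le1-\zeta+\zeta^2$. Moreover $f^{\mathrm T}\Pi(\hat w)f\le\zeta^2$. This quantity is zero unless $s$ is a probe, and for a probe the second row of $r$ gives $\|\hat t\|\le\zeta^2$. Hence
$$\|r(\hat w)\|\ge f^{\mathrm T}r(\hat w)\ge1-\zeta\hat w_s-\zeta^2 .$$
It follows that $\hat w_s\ge1-2\zeta$ and $\|r(\hat w)\|\ge1-2\zeta$. Therefore
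$$c_s-C\zeta\le\Gamma(\hat w)-g\le\Gamma(w_{s'}^o)-g\le c_{s'}+C\zeta .$$
Thus $|c_s-c_0|\le C\zeta$ for every $s$, and the lemma follows. ∎

We now prove the theorem. Let $h$ be a power of two with $N^\alpha\le h<2N^\alpha$, and give all $J+1=N/h$ blocks the size $h$. For large $n$ we have $J\le h$, as required. Put
$$\Xi=p/J\asymp n^{2\alpha-1}.$$
Then $\Xi=o(p)$, while $\Xi^2/p\asymp n^{3\alpha-2}$ grows as a power of $n$. Fix an integer $G>2/(3\alpha-2)$. By Lemma 1(b), we may assume (F) and use Lemma 2.

*Three mean vectors.* For a target $t^*\ge0$ with $\|t^*\|\le1/(4\sqrt J)$, set $\tau_6=\sqrt p\,\iota_1$ and $\tau_7=\sqrt\Xi\,\iota_2$. Set the other columns to zero, and put
$$\theta=2\sqrt p\,\iota_1\sum_{s=1}^Jt_s^*\phi_s^{\mathrm T}+\sqrt\Xi\,(\iota_2/2+\iota_3)\phi_0^{\mathrm T}.$$
The vector $r(w;\theta,\tau)$ is supported on block $0$, and
$$R(w)=2p\|t-t^*\|^2+\Xi(w_0-\tfrac12)^2+2p\|t^*\|^2+\Xi+42.\tag{A.3}$$
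Thus $\min R\asymp\Xi$ and $\max R=O(p)$. By the choice of $G$, (1) holds for small $\delta$.

Define the nonrandom quadratic form
$$q(t)=-2\sum_{s,s'=1}^Jt_st_{s'}\operatorname{tr}\{(B_s-B_0)\Pi_{s'}\},\qquad \|q\|=\max_{\|x\|=1}|q(x)|.$$
In terms of positive and negative parts, $q(x)=2q(x_+)+2q(x_-)-q(x_++x_-)$. So some unit vector $x^*\ge0$ has $|q(x^*)|\ge\|q\|/3$. We use the three targets
$$0,\qquad t^\dagger=x^*/(4\sqrt J),\qquad \bar t=(1,\dots,1)^{\mathrm T}/(4J),$$
with the same errors in all three problems.

*A quadratic approximation.* Apply (A.1) with a sufficiently high moment and take a union bound. With probability tending to one, $\|e'\|^2=o(\Xi)$ and, uniformly in all indices,
$$\|\Pi_{s'}e\|^2=p+o(p),\qquad e^{\mathrm T}B_se=\operatorname{tr}B_s+o(p),$$
$$e^{\mathrm T}B_s\Pi_{s'}e=\operatorname{tr}(B_s\Pi_{s'})+o(\Xi),\qquad \sqrt p\,f^{\mathrm T}B_se=o(\Xi).$$
Here $1\le s'\le J$, and $f$ ranges over the vectors $\iota_a\phi_{s'}^{\mathrm T}$. The four standard deviations are $O(\sqrt p)$, $O(\sqrt n)$, $O(\sqrt p)$ and $O(\sqrt p)$. Each is smaller than the stated error by a power of $n$. We work on this event, on which $L=R\{1+o(1)\}$ uniformly.

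The vector $r(w;\theta,\tau)$ is a combination of the vectors $f$ with total absolute coefficient $O(\sqrt p)$. On $\mathcal W_0=\{w\in\mathcal W:\|t\|^2\le1/J\}$ we have $R=O(\Xi)$. Expanding the observed residual $e+\{r(w;\theta,\tau)-\Pi(w)e\}$ and using Lemma 2 gives, on $\mathcal W_0$,
$$\Gamma-g=\Phi(w)+R(w)+O(\zeta\Xi),\qquad \Phi(w)=e^{\mathrm T}B(w)e-2\operatorname{tr}\{B(w)\Pi(w)\}.\tag{A.4}$$
The function $\Phi=\Phi(t,v)$ is the same for all three targets. It is affine in $v$ for fixed $t$. For fixed $v$, it is $q(t)$ plus an affine function of $t$.

Suppose that each of the three problems has a minimizer $\hat w=(\hat t,\hat v)$ with $L(\hat w)\le K\min L$. By (A.3),
$$\|\hat t-t^*\|\le C\zeta/\sqrt J,\qquad |\hat w_0-\tfrac12|\le C\zeta.\tag{A.5}$$
For small $\zeta$, these bounds put $\hat w$ and all comparison points below in $\mathcal W_0$. We derive a contradiction.

*A lower bound for $q(\bar t)$.* Compare $\hat w$ with $(0,\hat v)$ and $(2\hat t,\hat v)$. By (A.3) and (A.4),
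$$q(\hat t)+2p\|\hat t\|^2+\Xi\Big(\sum_s\hat t_s\Big)^2\ge-C\zeta\Xi .$$
By the Cauchy–Schwarz inequality, the third term is at most $p\|\hat t\|^2$. Hence, for each target,
$$q(\hat t)\ge-3p\|\hat t\|^2-C\zeta\Xi.\tag{A.6}$$

To pass from $\hat t$ to the target, we need a bound on $\|q\|$. Comparison with $(\hat t,3\hat v/2)$ gives $\Phi(\hat t,3\hat v/2)\ge\Phi(\hat t,\hat v)-C\Xi$. Since $\Phi$ is affine in $v$, it follows that
$$\Phi(\hat t,0)\le\Phi(\hat t,\hat v)+C\Xi\le\Phi(t,0)+C'\Xi\qquad\text{for all }t\ge0\text{ with }\|t\|^2\le1/J .$$
Apply this to the minimizers $\hat t^0$ and $\hat t^\dagger$ for targets $0$ and $t^\dagger$, taking $t$ to be their midpoint. Adding the two inequalities gives $q(\hat t^\dagger-\hat t^0)\le C\Xi$. Also, $q(\hat t^\dagger)\ge-C\Xi$ by (A.6).

By (A.5), both arguments are within $C\zeta/\sqrt J$ of $t^\dagger$. So
$$\frac{\|q\|}{48J}\le|q(t^\dagger)|\le\frac{Cp+C\zeta\|q\|}{J}.$$
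For small $\zeta$ this yields $\|q\|\le Cp$. Now apply (A.5) and (A.6) to the target $\bar t$, for which $p\|\bar t\|^2=\Xi/16$. We obtain
$$q(\bar t)\ge-\tfrac3{16}\Xi-C\zeta\Xi.\tag{A.7}$$

*An upper bound for $q(\bar t)$.* For target $0$, compare $(\hat t^0,\hat v^0)$ with $(\hat t^0+\bar t,\hat v^0)$. Put $\bar B=\sum_{s=1}^J\bar t_s(B_s-B_0)$. Lemma 2 gives $\|\bar B\|\le C\zeta$ and
$$\operatorname{tr}\{B(w)\Pi(w)\}=p\sum_st_s+O(\zeta p).$$
By (A.4), therefore, $e^{\mathrm T}\bar Be-p/2\ge-C\zeta p$. Hence $\operatorname{tr}\bar B\ge p/2-C\zeta p$.

The projection $\Pi_*$ on block $0$ has rank $p$, and $\sum_{s=1}^J\Pi_s=I-\Pi_*$. Thus
$$q(\bar t)=-\frac{\operatorname{tr}\{\bar B(I-\Pi_*)\}}{2J}\le-\tfrac14\Xi+C\zeta\Xi .$$
This contradicts (A.7) when $\zeta$ is a sufficiently small absolute constant.

So, with probability tending to one, at least one of the three problems has $L>K\min L$ at every minimizer. For some nonrandom target, this happens with probability at least $1/3-o(1)$. Lemma 1(a) completes the proof, with $\varepsilon=\zeta^2$. ∎

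### A.5. Proof of Theorem 3

Write $R_s=R_n(w_s^o)$. Since $R_s\ge\max(\xi_n,\bar\sigma^2p_s)$, (1) implies
$$\xi_n\to\infty,\qquad S_n^{1/(2G)}\tilde p^{1/2}=o(\xi_n).\tag{A.8}$$

Let $u=\hat\mu(w)-\mu$, $Q=Q(w)$ and $H(w)=\operatorname{tr}(Q^2\Omega)$. Then $H(w)\le\operatorname{tr}\{P(w)^2\Omega\}\le R_n(w)$. The five quantities
$$\|u\|^2,\quad \epsilon^{\mathrm T}u,\quad \epsilon^{\mathrm T}Q\epsilon,\quad \epsilon^{\mathrm T}Qu,\quad \epsilon^{\mathrm T}Q^2\epsilon$$
have means $R_n$, $\operatorname{tr}(Q\Omega)$, $\operatorname{tr}(Q\Omega)$, $H$ and $H$, respectively.

Each has the form $\sum_{s,s'}w_sw_{s'}Z_{ss'}$. Up to a constant, $Z_{ss'}$ is as in (A.1), with $\|\ell\|^2+\|A\|_F^2\le C(R_s+R_{s'})$. By (1) and a union bound over pairs, all five differ from their means by $o_p(\xi_n)$, uniformly in $w$.

In particular, $L_n=R_n\{1+o_p(1)\}$ uniformly. It therefore suffices to show that each criterion equals $\|\epsilon\|^2+R_n\{1+o_p(1)\}$ uniformly.

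Expand (2) using $\hat\epsilon=\epsilon-u$. Apart from $\|\epsilon\|^2$ and the five quantities, all terms are bounded by
$$C\|Q\|(\|u\|^2+\epsilon^{\mathrm T}Q^2\epsilon),$$
and $\|Q\|\le c\tilde p/n$. So for $\tilde p=o(n)$,
$$C_{n,a}(w)=\|\epsilon\|^2+R_n(w)\{1+o_p(1)\}+(a-4)H(w).$$
This proves (iii).

For (ii), put $p(w)=\sum_sw_sp_s$. By (C.2), $H(w)\le Cp(w)^2/n$. Also
$$R_n(w)\ge\bar\sigma^2\sum_sw_s^2p_s\ge\bar\sigma^2p(w)^2/(S_n\tilde p).$$
Together with (A.8), these bounds give
$$\sup_{\mathcal W}\frac{H}{R_n}\le C\min\Big\{\frac{S_n\tilde p}{n},\ \frac{\tilde p^{3/2}}{nS_n^{1/(2G)}}\Big\}.$$
The first entry is $o(1)$ when $S_n\le n^{1/4}$, and the second is $o(1)$ otherwise. This proves (ii).

For (i), the same uniform approximations give
$$\|\hat\epsilon(w)\|^2=\|\epsilon\|^2+R_n(w)\{1+o_p(1)\}-2\operatorname{tr}(Q\Omega),\qquad 0\le\operatorname{tr}(Q\Omega)\le C\tilde p .$$
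With (A.8), this also proves the bound $\Lambda_n=O_p(\tilde p^{1/2})$ stated after Theorem 1.

If $S_n>n^{1/4}$, use the criterion $\|\hat\epsilon(w)\|^2$. In this case $\tilde p\le n^{o(1)}$ and (A.8) give $\tilde p=o(\xi_n)$.

If $S_n\le n^{1/4}$, use $\|\hat\epsilon(w)\|^2+2\tilde\epsilon^{\mathrm T}Q(w)\tilde\epsilon$, where $\tilde\epsilon$ is the residual from the span of all candidates. That span contains every $P(w)\mu$ and has dimension at most $S_n\tilde p$. So $\|\tilde\epsilon-\epsilon\|^2=O_p(\xi_n+S_n\tilde p)$, and
$$|\tilde\epsilon^{\mathrm T}Q\tilde\epsilon-\epsilon^{\mathrm T}Q\epsilon|\le\frac{c\tilde p}{n}\big(2\|\epsilon\|\,\|\tilde\epsilon-\epsilon\|+\|\tilde\epsilon-\epsilon\|^2\big)=o_p(\xi_n).\tag{A.9}$$
This proves (i). ∎

Finally, we verify the remark on HRCp in Section 2. Suppose (C.1)–(C.3) hold and $\|\mu\|^2=O(n)$. Let $\tilde\epsilon$ be the residual from a prespecified candidate $s$. Then $\|\tilde\epsilon-\epsilon\|^2=O_p(R_s)$, with $R_s=O(n)$ and $R_s=o(\xi_n^2)$. The bound in (A.9) is $O_p(R_s^{1/2})=o_p(\xi_n)$, so this criterion is asymptotically optimal.
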